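# A SHORT PROOF OF THE EXPONENTIAL CONVERGENCE OF SAMPLE PATH OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu and Jin (2005) showed that when a finite horizon stochastic dynamic program is solved from simulated trees, the probability of choosing a suboptimal first action decays exponentially in the number of trees. We give a short proof of their theorem, with its original hypotheses and constants. Randomly shuffling the nodes that share a state exhibits the estimated cost of any fixed policy as a conditional expectation of an ordinary sample mean. Hoeffding's argument and a union bound then finish the proof. The same proof gives a larger decay rate, which does not depend on the number of states, and it extends to countable state spaces.

*Keywords:* stochastic dynamic programming; Markov decision processes; sample trees; coupling; Hoeffding's inequality.

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 60E15, 65C05.

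## 1. Introduction

Suppose that a Markov decision process (MDP) can be simulated, but its transition probabilities are not available. One way to choose an action is to simulate $n$ trees of possible futures for each candidate, pool the transitions observed from each state, and apply backward induction. Fu and Jin (2005, Theorem 3.1) bounded the probability that this procedure selects a suboptimal action by an explicit sum of exponentials in $n$. The difficulty is that the number of samples at a state is random and may be very small. Their proof separates frequently visited states from rarely visited ones, with a different threshold in each period. It then applies a large deviations bound with a random sample size, and carries both an error tolerance and a failure probability through a backward induction.

The purpose of this paper is to show that none of these steps is needed. For a fixed policy, we send $n$ walkers through the trees, shuffling them in each period among the nodes that have the same state. Given the trees, each walker follows the estimated model. Unconditionally, the walkers are independent trajectories of the true model, because no two of them ever use the same node. The estimated cost of the policy is therefore a conditional expectation of a mean of $n$ independent costs, however the visits are distributed among the states.

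We know of no other published proof of Fu and Jin's theorem, but several of our ingredients come from earlier work. Combining exponential bounds over finitely many alternatives is standard in static simulation optimization (Dai 1996; Kleywegt, Shapiro, and Homem-de-Mello 2002). Kearns, Mansour, and Ng (1999) did this for policies evaluated on sample trees, without pooling. The closest work is that of Kalyanakrishnan, Shah, and Guguloth (2025), whose outline we follow. They write the value of a policy in an estimated model as an average of sample means, apply the convexity argument of Hoeffding (1963, Section 5), and take a union bound over policies. They assume the same deterministic number of samples for every state, action, and period, so the difficulty above does not arise in their setting. For acyclic processes without control, Grünewälder and Obermayer (2011) used sufficient statistics to identify the maximum likelihood value estimate as a conditional expectation of the Monte Carlo estimate. Reassembling stored transitions into trajectories without reuse appears in Fonteneau et al. (2010) and Mandel et al. (2016). What we add is the coupling for pooled trees (Lemma 3.2) and the observation that it yields Fu and Jin's theorem in full. No result from these papers is assumed.

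Section 2 fixes the model. Section 3 describes the sampling procedure and contains the whole proof. Section 4 discusses infinite state spaces, with one proof deferred to the Appendix.

## 2. Problem Setting

The MDP has a finite state space $\mathcal S$, horizon $T\ge2$, discount factor $\alpha\in(0,1)$, and initial state $X_1=x_1$. In period $k$ and state $x\in\mathcal S_k\subseteq\mathcal S$, an action $a$ is chosen from a finite nonempty set $\mathcal A_k(x)$. It costs $c_k(x,a)\ge0$, and the next state has distribution $p_k(\cdot|x,a)$. Write $\mathcal A_1(x_1)=\{a_1,\dots,a_m\}$ and

$$|\mathcal A|=\max_{k,x}|\mathcal A_k(x)|,\qquad \widetilde c_0=\max_{k,x,a}c_k(x,a),\qquad \widetilde J_0=\sum_{k=1}^T\alpha^{k-1}\widetilde c_0,\qquad b=\alpha\widetilde J_0 .$$

A *policy* $\mu$ consists of a first action $\mu_1(x_1)$ and decision rules $\mu_k(x)\in\mathcal A_k(x)$ for $k=2,\dots,T$. Minimizing $c_T(x,\cdot)$ is optimal in the last period whatever the transition probabilities are, so we fix one such rule $\mu_T$ throughout. Let $\mathcal U$ be the resulting set of policies, and let $\mathcal U_l$ consist of those with first action $a_l$. Then

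$$|\mathcal U|\le|\mathcal A|^K,\qquad\text{where } K=1+|\mathcal S|(T-2). \tag{1}$$

The cost of a trajectory $X=(X_1,\dots,X_T)$ under $\mu$ is

$$C_\mu(X)=\sum_{k=1}^T\alpha^{k-1}c_k(X_k,\mu_k(X_k)).$$

Its first term is constant, so $C_\mu$ takes values in an interval of length $b$. Let $V(\mu)$ be its expectation when $\mu$ is followed. The *Q-factor* of $a_l$ is the expected cost of taking $a_l$ and acting optimally afterwards:

$$Q(a_l)=\min_{\mu\in\mathcal U_l}V(\mu). \tag{2}$$

If every first action is optimal, no error is possible. Otherwise, number the actions so that

$$Q(a_1)=\dots=Q(a_j)<Q(a_{j+1})\le\dots\le Q(a_m),$$

and let $g=Q(a_{j+1})-Q(a_1)$. All Q-factors lie in $[0,\widetilde J_0]$, so $0<g\le\widetilde J_0$.

## 3. Sample Path Probability Error Bounds

We first recall Fu and Jin's procedure. For each $a_l$, generate a collection $\mathcal T_l$ of $n$ trees, in which level $k$ corresponds to period $k$. Each root has state $x_1$ and a single child, for the action $a_l$. For $2\le k<T$, a period-$k$ node with state $x$ has one child for each $a\in\mathcal A_k(x)$, called its $a$-child. Nodes with equal states remain distinct. We use only the following property of the sampling.

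**(S)** Given the first $k$ levels of $\mathcal T_l$, distinct period-$k$ nodes generate their children independently, and the state of the $a$-child of a node with state $x$ has distribution $p_k(\cdot|x,a)$.

In particular, children of the same node may be correlated in any way.

Let $\mathcal N^{(l)}_{k+1}(x,a)$ be the multi-set of states of the $a$-children of all period-$k$ nodes of $\mathcal T_l$ with state $x$. Let $\widehat p^{(l)}_k(\cdot|x,a)$ be the distribution of a uniform draw from this multi-set. At the visited states, compute

$$\begin{aligned}
\widehat Q^{(l)}_T(x,a)&=c_T(x,a),\\
\widehat Q^{(l)}_k(x,a)&=c_k(x,a)+\alpha\sum_y\widehat p^{(l)}_k(y|x,a)\min_{a'\in\mathcal A_{k+1}(y)}\widehat Q^{(l)}_{k+1}(y,a'),\qquad k<T,
\end{aligned} \tag{3}$$

and put $\widehat Q(a_l)=\widehat Q^{(l)}_1(x_1,a_l)$. The set of estimated optimal actions and the probability of error are

$$\hat a_1(n)=\arg\min_{a_l}\widehat Q(a_l),\qquad P_n=P\big(\hat a_1(n)\not\subseteq\{a_1,\dots,a_j\}\big).$$

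When the optimal action is unique, $P_n=P(\hat a_1(n)\ne\{a_1\})$.

Recursion (3) is backward induction for the *estimated model*, that is, the MDP on the visited states with transition probabilities $\widehat p^{(l)}_k$. Hence, if $\widehat V(\mu)$ denotes the expected cost of $\mu\in\mathcal U_l$ in that model,

$$\widehat Q(a_l)=\min_{\mu\in\mathcal U_l}\widehat V(\mu). \tag{4}$$

The first lemma is Hoeffding's (1963) inequality, whose usual proof survives taking a conditional expectation.

**Lemma 3.1:** Let $Y_1,\dots,Y_n$ be i.i.d. with mean $v$ and values in an interval of length $b$. Let $Z=E[\frac1n\sum_iY_i\mid\mathcal T]$, where $\mathcal T$ is any random element. Then for $t>0$, each of $P(Z\ge v+t)$ and $P(Z\le v-t)$ is at most $\exp(-2nt^2/b^2)$.

*Proof.* The function $\Lambda(\lambda)=\log E[e^{\lambda(Y_1-v)}]$ satisfies $\Lambda(0)=\Lambda'(0)=0$. Also $\Lambda''\le b^2/4$, since $\Lambda''(\lambda)$ is the variance of an exponentially tilted distribution on an interval of length $b$. Thus $\Lambda(\lambda)\le\lambda^2b^2/8$. For $\lambda>0$, the inequalities of Markov and Jensen give

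$$P(Z\ge v+t)\le e^{-n\lambda t}E\big[e^{n\lambda(Z-v)}\big]\le e^{-n\lambda t}E\big[e^{\lambda\sum_i(Y_i-v)}\big]\le e^{-n(\lambda t-\lambda^2b^2/8)}.$$

Take $\lambda=4t/b^2$. For the other tail, replace $Y_i$ by $-Y_i$. □

The second lemma shows that $\widehat V(\mu)$ has the form required of $Z$.

**Lemma 3.2:** Fix $\mu\in\mathcal U_l$. Using additional randomization, one can construct state sequences $X^1,\dots,X^n$ such that

(a) they are independent trajectories of the true model under $\mu$;

(b) given $\mathcal T_l$, each is a trajectory of the estimated model under $\mu$.

*Proof.* Place one walker on each root of $\mathcal T_l$. In each period $k=1,\dots,T-1$, move the walkers twice, leaving the trees unchanged.

- *Shuffle.* For each state $x$, draw a uniform permutation of all period-$k$ nodes with state $x$, occupied or not, using fresh random numbers independent of the trees. Move each walker to the image of its node.
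- *Step.* Move each walker to the $\mu_k(x)$-child of its node, where $x$ is the state of that node.

Let $X^i_k$ be the state of walker $i$ in period $k$, which the shuffle does not alter. No two walkers ever share a node, because permutations are one-to-one and distinct nodes have distinct children.

For (a), condition on the first $k$ levels and the first $k$ shuffles. This determines the walkers' histories and the nodes from which they are about to step. These shuffles involve only the first $k$ levels and independent random numbers, so (S) still applies. Since the nodes are distinct, the next states $X^i_{k+1}$ are conditionally independent, with distributions $p_k(\cdot|X^i_k,\mu_k(X^i_k))$. Multiplying over $k$ gives (a).

For (b), condition instead on all of $\mathcal T_l$ and the first $k-1$ shuffles, which determine $X^i_1,\dots,X^i_k$. If $X^i_k=x$, the next shuffle sends walker $i$ to a uniformly chosen period-$k$ node with state $x$. Hence $X^i_{k+1}$ is a uniform draw from $\mathcal N^{(l)}_{k+1}(x,\mu_k(x))$, so it has distribution $\widehat p^{(l)}_k(\cdot|x,\mu_k(x))$. □

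We can now prove the main result. The outer inequality in (7) is Theorem 3.1 of Fu and Jin (2005) when $j=1$, and it covers their Remark 3.2 on ties when $j>1$.

**Theorem 3.1:** For every $n\ge1$,

$$P_n\le|\mathcal A|^K\exp\Big(-\frac{ng^2}{2b^2}\Big). \tag{5}$$

Consequently, if $\gamma\in(0,1)$ and $\delta>0$ satisfy

$$2\left[\Big(\sum_{i=1}^{T-1}\alpha^{i-1}\Big)\delta+\Big(\sum_{i=1}^{T-2}\alpha^{i-1}\Big)|\mathcal S|\gamma\widetilde J_0\right]<g, \tag{6}$$

and $\delta'=\sup_{\lambda\ge0}\{\lambda\delta-b^2\lambda^2/2\}=\delta^2/(2b^2)$, then

$$P_n\le|\mathcal A|\exp(-4n\gamma^{T-2}\delta')\le2|\mathcal A|\sum_{i=0}^{T-2}|\mathcal S|^i\exp(-n\gamma^i\delta'). \tag{7}$$

*Proof.* For a fixed $\mu\in\mathcal U_l$, let $Y_i=C_\mu(X^i)$, with $X^i$ from Lemma 3.2. By (a), the $Y_i$ are i.i.d. with mean $V(\mu)$. By (b), $E[Y_i\mid\mathcal T_l]=\widehat V(\mu)$ for every $i$. So Lemma 3.1 applies with $Z=\widehat V(\mu)$ and $v=V(\mu)$.

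Fix $\mu^*\in\mathcal U_1$ with $V(\mu^*)=Q(a_1)$. An error requires $\widehat Q(a_l)\le\widehat Q(a_1)$ for some $l>j$. By (2) and (4), some policy $\mu$ then has $\widehat V(\mu)\le\widehat V(\mu^*)$, although $V(\mu)\ge V(\mu^*)+g$. Therefore

$$P_n\le P\Big(\widehat V(\mu^*)\ge V(\mu^*)+\frac g2\Big)+\sum_{\mu\ne\mu^*}P\Big(\widehat V(\mu)\le V(\mu)-\frac g2\Big)\le|\mathcal U|\exp\Big(-\frac{ng^2}{2b^2}\Big),$$

and (1) gives (5).

It remains to compare constants. Condition (6) gives $g>2\delta$, so $g^2/(2b^2)>4\delta'$. Put $r=\gamma^{T-2}\in(0,1]$. If $T=2$, then $rK=1$. If $T\ge3$, then (6) and $g\le\widetilde J_0$ give $2|\mathcal S|\gamma<1$, so

$$K\le(1+|\mathcal S|)^{T-2}\le(2|\mathcal S|)^{T-2}\le 1/r .$$

Since $0\le P_n\le1$, raising (5) to the power $r$ yields

$$P_n\le P_n^{\,r}\le|\mathcal A|^{rK}\exp(-4nr\delta')\le|\mathcal A|\exp(-4n\gamma^{T-2}\delta').$$

This is at most the $i=T-2$ term on the right of (7). □

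**Remark 3.1:** Fu and Jin's bound decays at rate $\gamma^{T-2}\delta'$. By the last paragraph of the proof, the rate $g^2/(2b^2)$ in (5) exceeds this by a factor of more than $4(2|\mathcal S|)^{T-2}$, for every admissible $\gamma$ and $\delta$.

## 4. Extensions

Fu and Jin note that their proof of the rate does not apply to infinite state spaces. In (5), the number of states affects only the prefactor, so a truncation handles the countable case.

**Proposition 4.1:** Let $\mathcal S$ be countable, and suppose that $|\mathcal A|$ and $\widetilde c_0$, now defined as suprema, are finite. For each $\varepsilon\in(0,g)$ there is a finite set $F\subseteq\mathcal S$ such that, for all $n\ge1$,

$$P_n\le|\mathcal A|^{1+|F|(T-2)}\exp\Big(-\frac{n(g-\varepsilon)^2}{2b^2}\Big).$$

The proof is given in the Appendix.

Countability cannot simply be dropped. Take $T=3$, with costs only in the last period. Let $a_1$ lead surely to cost $3/8$. Let $a_2$ lead to a state uniform on $[0,1]$, where each of two actions leads to cost $0$ or $1$ with equal probability, the two being sampled independently. Then $Q(a_1)=3\alpha^2/8<\alpha^2/2=Q(a_2)$. Almost surely no period-2 state is repeated in $\mathcal T_2$, so (3) takes the smaller of the two sampled costs in each tree. Thus $\widehat Q(a_2)\to\alpha^2/4$ by the law of large numbers, and $P_n\to1$.

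## Appendix A. Proof of Proposition 4.1

Generate one tree for each first action. These trees have finitely many nodes, so there is a finite set $F$ that contains all their states with probability at least $1-\varepsilon/b$. Following any policy down its tree produces a trajectory of that policy. Hence, under every policy, the process leaves $F$ with probability at most $\varepsilon/b$.

Define the truncated cost

$$C^F_\mu(X)=\sum_{k=1}^T\alpha^{k-1}c_k(X_k,\mu_k(X_k))\,\mathbf 1\{X_i\in F\text{ for }2\le i\le k\},$$

and let $V^F(\mu)$ and $\widehat V^F(\mu)$ be its expectations in the true and estimated models. Then $\widehat V^F(\mu)\le\widehat V(\mu)$ and $V^F(\mu)\ge V(\mu)-\varepsilon$. As in the proof of Theorem 3.1, an error therefore implies that some $\mu\notin\mathcal U_1$ satisfies

$$\widehat V^F(\mu)\le\widehat V(\mu^*)\qquad\text{and}\qquad V^F(\mu)\ge V(\mu^*)+g-\varepsilon .$$

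With $t=(g-\varepsilon)/2$, it follows that either $\widehat V(\mu^*)\ge V(\mu^*)+t$, or $\widehat V^F(\mu)\le V^F(\mu)-t$ for some $\mu\notin\mathcal U_1$.

Lemmas 3.1 and 3.2 do not use the finiteness of $\mathcal S$, and $C^F_\mu$ also takes values in an interval of length $b$. Each of these events thus has probability at most $\exp(-2nt^2/b^2)$. Finally, $V^F(\mu)$ and $\widehat V^F(\mu)$ depend on $\mu$ only through its first action and its decision rules on $F$. The number of distinct events is therefore at most

$$1+(m-1)|\mathcal A|^{|F|(T-2)}\le|\mathcal A|^{1+|F|(T-2)},$$

and a union bound completes the proof. □
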